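# Near-Minimax Optimality of SOAP and a Polynomial Separation from Shampoo: Fixed Averaging Windows under Dominant Kronecker Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

SOAP and Shampoo are built from the same two exponential moving averages, and their idealized versions coincide when the gradient covariance is a Kronecker product. We show that the actual algorithms differ polynomially in the dimension when the averaging parameter $\beta\ge 1/2$ is held fixed. We study convex problems with Kronecker Gaussian noise and a minimizer in a cube aligned with the noise. The analysis is in the noise-dominated limit: over $K\to\infty$ steps, the gradient and step size have order $K^{-1/2}$ and the momentum parameter tends to one.

For every covariance, dimension and $\beta\geq1/2$, SOAP with exact sorted eigenvectors and suitably small damping attains the minimax error up to a logarithmic factor. The factor is a universal constant once the basis refresh period is logarithmically long. In contrast, there are $n\times n$ covariances on which the squared error of Shampoo is $n^{1/2-o(1)}$ times larger, for all exponents in $[0,1]$, dampings and step-size constants. The main tool is a dimension-free inequality: the eigenbasis of an arbitrarily weighted Gaussian sample covariance is within a factor of three of the best basis for diagonal preconditioning.

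## 1 Introduction

Shampoo (Gupta et al., 2018) and SOAP (Vyas et al., 2025) are two leading matrix optimizers for neural networks. In practice, both keep exponential moving averages (EMAs) $L_k$ and $R_k$ of $G_kG_k^\top$ and $G_k^\top G_k$, where $G_k$ is the stochastic gradient. Shampoo multiplies the momentum by inverse powers of these matrices. SOAP keeps only their eigenvectors and runs Adam (Kingma and Ba, 2015) in the resulting coordinates.

Sun, Li and Lin (2026) proved a nonconvex convergence rate for SOAP that holds for every fixed $\beta$ and every sequence of orthogonal rotations. Their bound is the same for SOAP and Adam, and it has the order of the known bound for Shampoo. It therefore leaves open what the learned rotation gains. Population-level arguments do not separate the two matrix methods either: under a Kronecker covariance, idealized SOAP and idealized Shampoo are the same algorithm (Lu et al., 2025).

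Two obstacles stand in the way of a finer analysis. First, the window $1/(1-\beta)$ is usually much shorter than the dimension, so $L_k$ and $R_k$ need not be accurate estimates. Second, the eigenbasis keeps moving, and SOAP's second moment mixes measurements taken in different bases. We show that, in the model below, SOAP is nearly optimal despite both effects, while the short window costs Shampoo a polynomial factor.

### 1.1 Contributions

Let the noise be $A^{1/2}ZB^{1/2}$ with $Z\in\mathbb R^{m\times n}$ standard Gaussian, and put $\sigma_*=\operatorname{tr}A^{1/2}\operatorname{tr}B^{1/2}$. Items 1 and 2 concern convex objectives, a cube of radius $\rho$, and the noise-dominated limit of Section 1.2.

1. **SOAP is nearly minimax optimal.** No algorithm has worst-case error below $\rho\sigma_*/(4\sqrt K)$, even if it knows $A$ and $B$. With small damping and a refresh period of order $\log(mn)/\sqrt{1-\beta}$, SOAP attains
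$$\mathcal O\big(\rho\sigma_*/\sqrt K\big)$$
with a universal constant. An arbitrary refresh period costs at most a factor $\mathcal O(\sqrt{\log(2mn)})$. No eigengap, spectral decay or relation between $\beta$ and the dimension is needed.

2. **Shampoo and Adam are polynomially worse.** For fixed $\beta$ and any $\kappa\in(0,1/2)$, we construct polynomially conditioned $n\times n$ factors on which the squared error of Shampoo exceeds the minimax value by $\Omega(n^{1/2-\kappa})$. On the same instance Adam loses $\Omega(n^{3/2})$.

3. **An inequality for empirical eigenbases.** Let $\Omega\succeq0$ be any orthogonally invariant random matrix such that $A^{1/2}\Omega A^{1/2}$ has simple spectrum. Its sorted eigenvectors satisfy
$$\operatorname{tr}A^{1/2}\le\sum_i\sqrt{\mathbb E\,p_i^\top Ap_i}\le3\operatorname{tr}A^{1/2}.$$

4. **A common reduction.** In the same limit, and without convexity, each of the three methods follows SGD with a deterministic preconditioner.

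### 1.2 Problem Settings, Notations, and Assumptions

We minimize $f:\mathbb R^{m\times n}\to\mathbb R$ using $K$ stochastic gradients. Matrices carry the Frobenius inner product. The symbol $\|\cdot\|$ denotes the operator norm, or the Euclidean norm of a vector. Powers are matrix powers, and eigenvalues are listed in decreasing order.

**Assumption 1 (Kronecker Gaussian noise).** $G_k=\nabla f(X_k)+\Xi_k$, where $\Xi_k=A^{1/2}Z_kB^{1/2}$, $A,B\succ0$, and the $Z_k$ are independent standard Gaussian matrices.

**Assumption 2 (dominant noise).** $f=F/\sqrt K$, where $F$ does not depend on $K$ and $\nabla F$ is bounded and Lipschitz.

**Assumption 3 (hyperparameters).** The step size is $\eta=h/\sqrt K$. The momentum parameter satisfies $\theta\to1$ and $K(1-\theta)\to\infty$. The constant $h>0$, the parameter $\beta\in[1/2,1)$ and all other hyperparameters do not depend on $K$.

Up to rescaling, Assumption 2 describes a fixed amount of data split into ever smaller batches. It is also the scale of the hard instances in the minimax lower bound. Assumption 3 contains the scaling $\eta\asymp1-\theta\asymp K^{-1/2}$ of Sun, Li and Lin (2026).

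Fix orthonormal eigenbases $Au_i=a_iu_i$ and $Bv_j=b_jv_j$. The noise covariance is the operator $\Sigma:X\mapsto AXB$. It has eigenvectors $u_iv_j^\top$, and $\operatorname{tr}\Sigma^{1/2}=\sigma_*$.

Let $\mathcal C_\rho$ consist of the convex $F$ as in Assumption 2 that have a minimizer $X^*$ with $|u_i^\top(X^*-X_1)v_j|\le\rho$ for all $i,j$. The *error constant* of a method with output $\hat X_K$ is
$$\mathcal E=\sup_{F\in\mathcal C_\rho}\ \limsup_{K\to\infty}\ \sqrt K\;\mathbb E\big[f(\hat X_K)-\min f\big].$$
Since the error scales as $\mathcal E/\sqrt K$, we use $\mathcal E^2$ as the measure of iteration cost.

### 1.3 Related Work

The closest convergence results are those of Sun, Li and Lin (2026) and the note of Li and Lin (2026) that they subsume. They treat nonconvex objectives under a bounded-variance assumption, so their theorems and ours do not imply each other. Xie et al. (2025) give regret bounds for structured preconditioners, including one-sided Shampoo. DePavia et al. (2025) analyze adaptive methods in a fixed eigenbasis of the expected gradient outer product. The quantity $\operatorname{tr}\Sigma^{1/2}$ comes from full-matrix AdaGrad (Duchi et al., 2011). Our minimax lower bound is the standard hypercube argument; see Levy and Duchi (2019).

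Re-estimating variances in a Kronecker eigenbasis goes back to George et al. (2018). Eschenhagen et al. (2025) study this correction in Shampoo and point out that SOAP accumulates it across different bases. Liu et al. (2026) compare divergences for fitting Kronecker factors, and Nayak et al. (2026) study the bias of stochastic preconditioners. We know of no published result that separates SOAP from Shampoo under an exactly Kronecker covariance.

The quantities $p_i^\top Ap_i$ are the oracle eigenvalues of Ledoit and Péché (2011), which Lam (2016) estimates by sample splitting. Milbradt and Wahl (2019) bound the reconstruction error of ordinary PCA. The right side of our inequality (2) is the bound of Halko, Martinsson and Tropp (2011, Theorem 10.5) for a Gaussian sketch. We prove it for leading eigenspaces by a different method, whose pairwise comparison resembles the analysis of the move-to-front rule (Rivest, 1976).

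Our reduction to SGD combines classical averaging (Kushner and Yin, 2003) with a change of measure. Malladi et al. (2022) take a related limit for Adam in which $\beta\to1$.

## 2 Preconditioned Matrix Optimizers

All three methods have the following form, where $\mathcal W_k$ is a positive definite operator on $\mathbb R^{m\times n}$.

**Algorithm 1.** Fix $X_1$ and set $M_0=0$, $L_0=0$, $R_0=0$. For $k=1,\dots,K$, draw $G_k$ and compute
$$M_k=\theta M_{k-1}+(1-\theta)G_k,$$
$$L_k=\beta L_{k-1}+(1-\beta)G_kG_k^\top,\qquad R_k=\beta R_{k-1}+(1-\beta)G_k^\top G_k,$$
$$X_{k+1}=X_k-\eta\,\mathcal W_kM_k.$$
Output $\hat X_K=\frac1K\sum_{k=1}^KX_k$.

### 2.1 SOAP

Fix a damping $\varepsilon>0$ and a refresh period $T\ge1$. Start from $V_0=0$, $P_1=I$ and $Q_1=I$. With entrywise square, root and division,
$$V_k=\beta V_{k-1}+(1-\beta)(P_k^\top G_kQ_k)^2,\qquad \mathcal W_kM=P_k\frac{P_k^\top MQ_k}{\sqrt{V_k+\varepsilon}}Q_k^\top .$$
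If $T$ divides $k$, then $P_{k+1}$ and $Q_{k+1}$ are eigenbases of $L_k$ and $R_k$. They are sorted by decreasing eigenvalue, with ties broken by a fixed measurable rule. Otherwise the bases are kept. This is the original SOAP as stated by Sun, Li and Lin (2026). In particular, $V_k$ is not transformed when the basis changes.

### 2.2 Shampoo

For exponents $\alpha,\alpha'\in[0,1]$ and dampings $\varepsilon,\varepsilon'>0$,
$$\mathcal W_kM=(L_k+\varepsilon I)^{-\alpha}M(R_k+\varepsilon'I)^{-\alpha'}.$$
This covers the usual exponents $1/4$ and $1/2$, both one-sided variants, and momentum SGD.

### 2.3 Adam

Adam is the method of Section 2.1 with $P_k=I$ and $Q_k=I$ for all $k$.

## 3 Analysis with a Fixed Averaging Window

### 3.1 Reduction to a Deterministic Preconditioner

Feed the recursions for $L,R,P,Q,V$ with pure noise $(\Xi_t)_{t\in\mathbb Z}$ from the infinite past. For example, $L_k^\infty=(1-\beta)\sum_{t\ge0}\beta^t\Xi_{k-t}\Xi_{k-t}^\top$. We call this the *stationary process*. Its law is invariant under a time shift by $T$, where $T=1$ for Shampoo and Adam. Define
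$$\overline{\mathcal W}=\frac1T\sum_{k=1}^T\mathbb E\,\mathcal W_k^\infty,\qquad \Gamma^2=\operatorname{tr}\big(\overline{\mathcal W}^{-1}\big)\operatorname{tr}\big(\overline{\mathcal W}\Sigma\big).$$

**Lemma 1.** *Suppose that Assumptions 1–3 hold. Let $Y_1=X_1$ and $Y_{k+1}=Y_k-\eta\overline{\mathcal W}(\nabla f(Y_k)+\Xi_k)$. For SOAP, Shampoo and Adam,*
$$\max_{k\le K}\mathbb E\|X_k-Y_k\|_F\to0\qquad(K\to\infty).$$
*For SOAP and Shampoo, $\overline{\mathcal W}$ is diagonal in the basis $u_iv_j^\top$.*

The next lemma shows that $\Gamma$ determines the error constant up to a factor of five.

**Lemma 2.** *Suppose that Assumptions 1–2 hold.*

*(a) Every algorithm that makes $K$ stochastic gradient queries has $\mathcal E\ge\rho\sigma_*/4$.*

*(b) Consider one of the three methods under Assumption 3. If $\overline{\mathcal W}$ is diagonal in the basis $u_iv_j^\top$, then*
$$\frac{\rho\Gamma}5\le\mathcal E\le\frac{\rho^2}{2h}\operatorname{tr}\overline{\mathcal W}^{-1}+\frac h2\operatorname{tr}(\overline{\mathcal W}\Sigma).\tag{1}$$

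The best $h$ makes the right side of (1) equal to $\rho\Gamma$. By Cauchy–Schwarz, $\Gamma\ge\sigma_*$, with equality for the preconditioner $\Sigma^{-1/2}$. That is the preconditioner of both idealized SOAP and idealized Shampoo with exponent $1/2$.

### 3.2 Variance in an Empirical Eigenbasis

**Theorem 1.** *Let $A\succ0$ have eigenvalues $a_1\ge\dots\ge a_m$. Let $\Omega\succeq0$ be a random matrix such that $O\Omega O^\top$ has the law of $\Omega$ for every orthogonal $O$. Suppose that $L=A^{1/2}\Omega A^{1/2}$ has simple spectrum almost surely, with sorted unit eigenvectors $p_1,\dots,p_m$. Then for integers $s\ge1$ and $r\ge s+2$,*
$$\mathbb E\sum_{i>r}p_i^\top Ap_i\le\Big(1+\frac s{r-s-1}\Big)\sum_{i>s}a_i.\tag{2}$$
*Consequently,*
$$\operatorname{tr}A^{1/2}\le\sum_i\sqrt{\mathbb E\,p_i^\top Ap_i}\le2\operatorname{tr}A^{1/2}+\sqrt{a_1}.\tag{3}$$

**Idea of the proof.** For orthogonal $O$, the congruence by $A^{1/2}OA^{-1/2}$ preserves the law of $L$. It therefore cannot increase $\sum_{i\le r}\log\lambda_i(L)$ on average. Expanding this fact for a small plane rotation compares the weights of two population directions in the leading eigenspace. Summing over pairs gives (2). The argument never requires $L$ to be close to a multiple of $A$.

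The expectation in (3) sits inside the square root, and this is what SOAP needs. An entry of $V_k$ averages the squared noise seen at a fixed pair of *ranks*, while the vectors occupying those ranks change.

In the stationary process, let $p_{k,i}$ and $q_{k,j}$ be the columns of the two bases. Put
$$d_{k,ij}=(p_{k,i}^\top Ap_{k,i})(q_{k,j}^\top Bq_{k,j}).$$
The bases are delayed by one step, so $p_{k,i}^\top\Xi_kq_{k,j}$ is $\mathcal N(0,d_{k,ij})$ given the past.

**Lemma 3.** *Let $C_\beta=\min\{15/\sqrt{1-\beta},\ 5\cdot10^4\}$. For every $k$, the stationary SOAP process satisfies*
$$\mathbb E\sum_{i,j}\sqrt{d_{k,ij}}\le9\sigma_*,\qquad\mathbb E\sum_{i,j}\sqrt{V^\infty_{k,ij}}\le C_\beta\sigma_*.$$

### 3.3 SOAP

**Theorem 2.** *Suppose that Assumptions 1–3 hold. Let*
$$\Lambda=2+\log\Big(1+\frac{a_1b_1}\varepsilon\Big),\qquad\chi=6+\Lambda\min\Big\{2,\frac1{T\sqrt{1-\beta}}\Big\},\qquad h=\frac\rho{\sqrt\chi}.$$
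*Then for all $m,n,A,B$,*
$$\mathcal E_{\rm SOAP}\le\sqrt\chi\,\rho\,\big(C_\beta\sigma_*+mn\sqrt\varepsilon\big).$$
*In particular, if $\varepsilon\le\sigma_*^2/(mn)^2$ and $T\ge\Lambda/\sqrt{1-\beta}$, then $\mathcal E_{\rm SOAP}\le3C_\beta\,\rho\sigma_*$.*

By Lemma 2(a), the last bound is optimal up to a universal constant. The choice $\varepsilon=\sigma_*^2/(mn)^2$ gives $\Lambda\le2+\log(1+m^2n^2)$. A smaller damping enters only through the logarithm. Even for $T=1$, the loss is only $\mathcal O(\sqrt\Lambda)$.

### 3.4 Shampoo and Adam

**Theorem 3.** *Let $\kappa\in(0,1/2)$, let $m=n$ be sufficiently large in terms of $\kappa$, and let $1/2\le\beta\le1-n^{2\kappa-1}$. There are $A,B\succ0$ with condition numbers at most $n^{2+8/\kappa}$ such that, under Assumptions 1–3,*
$$\mathcal E_{\rm Shampoo}^2\ge\frac{\sqrt{(1-\beta)n}}{25\,n^\kappa}\,\rho^2\sigma_*^2,\qquad\mathcal E_{\rm Adam}^2\ge\frac{n^{3/2}}{900}\,\rho^2\sigma_*^2.$$
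*The same $A$ and $B$ work for every $h$, all dampings, and all exponents $\alpha,\alpha'\in[0,1]$.*

Thus Shampoo needs a window $1/(1-\beta)\ge n^{1-o(1)}$ to be within a constant factor of optimal for every Kronecker covariance. For SOAP, a window of two steps suffices.

**Design of the hard instance.** The matrix $A$ has one spike and two flat levels, and a few columns carry almost all of $B$. Within one window, these columns create a low-rank part of $L_k$ with very large eigenvalues. The spike lies almost inside its range, so Shampoo takes too small a step along the spike. A large damping or a small exponent avoids this, but then the two flat levels receive nearly equal steps.

**Table 1.** Bounds on $\mathcal E^2/(\rho\sigma_*)^2$ for $m=n$ and fixed $\beta$. SOAP uses $\varepsilon=\sigma_*^2/n^4$.

| Method | Bound | Covariances |
|---|---|---|
| Any algorithm | $\ge1/16$ | all |
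| SOAP, $T\ge\Lambda/\sqrt{1-\beta}$ | $\mathcal O(1)$ | all |
| SOAP, any $T$ | $\mathcal O(\log n)$ | all |
| Shampoo | $\Omega(n^{1/2-\kappa})$ | that of Theorem 3 |
| Adam | $\Omega(n^{3/2})$ | that of Theorem 3 |

## 4 Conclusion

A short moving average can have unreliable eigenvalues and still have useful eigenvectors. SOAP keeps the eigenvectors and measures the variances on fresh gradients. Under dominant Kronecker Gaussian noise, this makes it nearly minimax optimal on our convex class, with a window that does not grow with the dimension. Shampoo uses the eigenvalues and can lose a polynomial factor.

**Limitations.** The optimization results are asymptotic in $K$, and we give no rate for that limit. They assume stationary Gaussian noise, gradients of order $K^{-1/2}$ and momentum tending to one. We analyze exact eigendecompositions, not the single QR step used in common implementations. Theorem 3 is a worst-case statement, and it does not cover grafting or coupled factor updates such as KL-Shampoo. The constants are not optimized.

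## A Proofs for the Reduction

### Proof of Lemma 1

**Step 1: properties of the preconditioner.** Each $\mathcal W_k$ is a function of $G_1,\dots,G_k$ that does not depend on $K$. It is unchanged if any one $G_t$ is replaced by $-G_t$. Because of the damping, $\|\mathcal W_k\|\le w$ for a constant $w$.

Let $\mathbb E_0$ denote expectation when $G_t=\Xi_t$ for all $t\ge1$. The matrix $L_k^\infty$ has a density on symmetric matrices, because it has an independent summand $YY^\top$ with $Y$ a square Gaussian matrix of full support. So its spectrum is simple almost surely, and the same holds for $R_k^\infty$.

Under pure noise, $L_k-L_k^\infty=-\beta^kL_0^\infty\to0$, while the law of $L_k^\infty$ does not depend on $k$. Hence the corresponding rank-one eigenprojections of $L_k$ and $L_k^\infty$ differ by $o(1)$ in probability. The same is true for $R_k$. The squared rotated gradients of the two processes then differ by $o(1)$ in $L^1$, and so do their EMAs. For all three methods this gives $\mathbb E_0\|\mathcal W_k-\mathcal W_k^\infty\|\to0$.

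The mean ergodic theorem for the shift by $T$ of the i.i.d. sequence $(\Xi_t)$ now yields
$$\lim_{J\to\infty}\ \sup_{s\ge1}\ \mathbb E_0\Big\|\frac1J\sum_{t=s}^{s+J-1}\mathcal W_t-\overline{\mathcal W}\Big\|=0.\tag{4}$$

The maps $X\mapsto SXS'$, with $Su_i=\pm u_i$ and $S'v_j=\pm v_j$, preserve the law of the noise. Stationary SOAP and Shampoo are equivariant under these maps, so $\overline{\mathcal W}$ commutes with all of them. It is therefore diagonal in the basis $u_iv_j^\top$.

**Step 2: averaging under pure noise.** Put
$$\Delta_k=\sum_{t\le k}\big(\mathcal W_tM_t-\overline{\mathcal W}G_t\big)=\sum_{s\le k}(\mathcal U_{s,k}-\overline{\mathcal W})G_s,\qquad\mathcal U_{s,k}=(1-\theta)\sum_{t=s}^k\theta^{t-s}\mathcal W_t.$$
Flipping the sign of $G_s$ changes the sign of the $s$-th term and fixes the others. The terms are therefore orthogonal in $L^2$, and
$$\mathbb E_0\|\Delta_k\|_F^2\le(\mathbb E\|\Xi_1\|_F^4)^{1/2}\sum_{s\le k}\big(\mathbb E_0\|\mathcal U_{s,k}-\overline{\mathcal W}\|^4\big)^{1/2}.$$
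The operator $\mathcal U_{s,\infty}$ is a mixture of the averages in (4), with weights $(1-\theta)^2J\theta^{J-1}$. These weights escape to infinity as $\theta\to1$. By (4) and boundedness, $\sup_s\mathbb E_0\|\mathcal U_{s,\infty}-\overline{\mathcal W}\|^4\to0$. Also $\|\mathcal U_{s,k}-\mathcal U_{s,\infty}\|\le w\theta^{k-s+1}$. Hence
$$\max_{k\le K}\mathbb E_0\|\Delta_k\|_F^2=o(K)+\mathcal O\Big(\frac1{1-\theta}\Big)=o(K).$$

**Step 3: change of measure.** Both $X_k$ and $\Delta_k$ are functions of the gradient sequence. Under the true law, $G_k$ has conditional mean $\mu_k=\nabla F(X_k)/\sqrt K$. Its likelihood ratio against pure noise is
$$\prod_{k\le K}\exp\big(\langle\Sigma^{-1}\mu_k,G_k\rangle-\tfrac12\langle\mu_k,\Sigma^{-1}\mu_k\rangle\big).$$
Under pure noise, each factor has conditional second moment at most $e^{c_F/K}$, where $c_F=\sup_X\|\Sigma^{-1/2}\nabla F(X)\|_F^2$. Cauchy–Schwarz gives
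$$\max_{k\le K}\mathbb E\|\Delta_k\|_F\le e^{c_F/2}\max_{k\le K}(\mathbb E_0\|\Delta_k\|_F^2)^{1/2}=o(\sqrt K).$$
Finally,
$$X_{k+1}-Y_{k+1}=-\frac h{\sqrt K}\Delta_k-\frac hK\sum_{t\le k}\overline{\mathcal W}\big(\nabla F(X_t)-\nabla F(Y_t)\big).$$
Since $\nabla F$ is Lipschitz, the discrete Grönwall inequality completes the proof. ∎

### Proof of Lemma 2

Use the coordinates $y_{ij}=u_i^\top(X-X_1)v_j$ and write $\sigma_{ij}=\sqrt{a_ib_j}$. For small $\zeta>0$, let $H$ be a one-sided Huber function. That is, $H$ is convex with Lipschitz derivative, $0\le H'\le1$, $H=0$ on $(-\infty,0]$, and $H(y)\ge y-\zeta$. Every test function below belongs to $\mathcal C_\rho$ and has minimum zero.

**(a)** For $s\in\{\pm1\}^{m\times n}$, let $F_s=\frac12\sum_{ij}\sigma_{ij}H(\rho-s_{ij}y_{ij})$. Flipping $s_{ij}$ changes the oracle mean only in coordinate $(i,j)$, and by at most $\sigma_{ij}/\sqrt K$. By the chain rule, the two transcripts have Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

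Since $H(\rho-y)+H(\rho+y)\ge2(\rho-\zeta)$, the expectation of $H(\rho-s_{ij}\hat y_{ij})$, averaged over the two signs, is at least $(\rho-\zeta)/2$. For every $K$, the mean of $\mathbb EF_s(\hat X_K)$ over the finitely many $s$ is thus at least $(\rho-\zeta)\sigma_*/4$. Let $\zeta\to0$.

**(b)** Since $F$ is Lipschitz, Lemma 1 lets us replace $X_k$ by $Y_k$. Put $e_k=\mathbb E\langle Y_k-X^*,\overline{\mathcal W}^{-1}(Y_k-X^*)\rangle$. Convexity gives
$$e_{k+1}\le e_k-\frac{2h}K\,\mathbb E[F(Y_k)-\min F]+\frac{h^2}K\operatorname{tr}(\overline{\mathcal W}\Sigma)+\mathcal O(K^{-2}).$$
Diagonality gives $e_1\le\rho^2\operatorname{tr}\overline{\mathcal W}^{-1}$. Summing over $k$ and applying Jensen's inequality proves the upper bound.

For the lower bound, let $w_{ij}$ be the diagonal entries of $\overline{\mathcal W}$. Suppose that $|\partial_{ij}F|\le c_{ij}$. Then the averaged coordinate $\hat y_{ij}$ lies within $hw_{ij}c_{ij}/2$ of the average of the pure random walk. That average is a centered Gaussian whose variance tends to $h^2w_{ij}^2\sigma_{ij}^2/3$. We use two test functions and let $\zeta\to0$ in each.

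- Take $F=\sum c_{ij}H(\rho-y_{ij})$ with $c_{ij}=\rho/(hw_{ij})$. Then $\mathbb E\hat y_{ij}\le\rho/2$, so $\mathcal E\ge\frac{\rho^2}{2h}\operatorname{tr}\overline{\mathcal W}^{-1}$.
- Take $F=\sum c_{ij}(H(y_{ij})+H(-y_{ij}))$ with $c_{ij}=\sigma_{ij}\sqrt{2/(3\pi)}$. Then $\liminf_K\mathbb E|\hat y_{ij}|\ge hw_{ij}c_{ij}/2$, so $\mathcal E\ge\frac h{3\pi}\operatorname{tr}(\overline{\mathcal W}\Sigma)$.

The geometric mean of the two bounds is $\rho\Gamma/\sqrt{6\pi}\ge\rho\Gamma/5$. ∎

## B Proofs for the Empirical Eigenbasis

### Proof of Theorem 1

We may take $A$ diagonal and $r<m$. Let $P=[p_1,\dots,p_r]$, $\Pi=PP^\top$ and $\Phi(L)=\sum_{i\le r}\log\lambda_i(L)$. This is finite because the spectrum is simple.

Since $L\succeq P\operatorname{diag}(\lambda_1,\dots,\lambda_r)P^\top$, every invertible $U$ satisfies
$$\Phi(ULU^\top)\ge\Phi(L)+\log\det(P^\top U^\top UP).$$
Let $U=A^{1/2}OA^{-1/2}$ with $O$ orthogonal. Then $\Phi(ULU^\top)$ and $\Phi(L)$ have the same law, and their difference is bounded. The difference therefore has mean zero, as one sees by truncating both variables and using dominated convergence. Hence
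$$\mathbb E\log\det(P^\top U^\top UP)\le0.\tag{5}$$

Fix $k<l$. Put $N=a_ke_ke_l^\top-a_le_le_k^\top$ and $S=N+N^\top$. The matrix $A^{-1/2}NA^{1/2}$ is antisymmetric, so (5) applies to $U=e^{tN}$. Uniformly in $P$,
$$\log\det(P^\top U^\top UP)=t\operatorname{tr}(\Pi S)+t^2\big[\operatorname{tr}(\Pi SN)-\tfrac12\operatorname{tr}(\Pi S\Pi S)\big]+\mathcal O(t^3).$$
Adding (5) for $t$ and $-t$ and letting $t\to0$ shows that the bracket has nonpositive mean. Direct computation gives
$$\operatorname{tr}(\Pi SN)=(a_k-a_l)(a_k\Pi_{ll}-a_l\Pi_{kk}),\qquad\tfrac12\operatorname{tr}(\Pi S\Pi S)=(a_k-a_l)^2(\Pi_{kk}\Pi_{ll}+\Pi_{kl}^2).$$
If $a_k>a_l$, we divide by $a_k-a_l$ and obtain
$$a_k\,\mathbb E\big[(1-\Pi_{kk})\Pi_{ll}-\Pi_{kl}^2\big]\le a_l\,\mathbb E\big[\Pi_{kk}(1-\Pi_{ll})-\Pi_{kl}^2\big].\tag{6}$$
If $a_k=a_l$, exchanging the two coordinates shows that (6) holds with equality.

Sum (6) over $k\le s<l$. On the left, use $\sum_{l>s}\Pi_{ll}\ge r-s$ and $\sum_{l\ne k}\Pi_{kl}^2=\Pi_{kk}(1-\Pi_{kk})\le1-\Pi_{kk}$. This gives
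$$(r-s-1)\sum_{k\le s}a_k\,\mathbb E(1-\Pi_{kk})\le s\sum_{l>s}a_l.$$
Since $\sum_{i>r}p_i^\top Ap_i=\sum_ka_k(1-\Pi_{kk})$, inequality (2) follows.

Now let $c_i=\mathbb E\,p_i^\top Ap_i$. For $\lambda>0$, put $s=\#\{k:a_k>\lambda\}$. If $s\ge1$, then (2) with $r=2s+1$ gives
$$\sum_i\min(c_i,\lambda)\le(2s+1)\lambda+2\sum_{k>s}a_k=2\sum_k\min(a_k,\lambda)+\min(a_1,\lambda).$$
If $s=0$, the outer inequality holds because $\sum_ic_i=\operatorname{tr}A$. Integrating with $\sqrt x=\frac14\int_0^\infty\min(x,\lambda)\lambda^{-3/2}d\lambda$ proves the upper bound in (3). The lower bound follows from $\sqrt{c_i}\ge\mathbb E\,p_i^\top A^{1/2}p_i$. ∎

### A second-moment bound

The left and right bases of SOAP are dependent. To obtain a constant that is uniform in $\beta$, we need a second-moment version of (2).

We use Proposition 10.4 of Halko, Martinsson and Tropp (2011). For an $s\times(s+p)$ standard Gaussian matrix $Z$ with $p\ge4$, and for $u\ge1$, it states that
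$$\mathbb P\Big(\|Z^\dagger\|\ge\frac{e\sqrt{s+p}}{p+1}\,u\Big)\le u^{-(p+1)}.$$
With $p=7s$, this gives
$$\mathbb P\Big(\lambda_{\min}(ZZ^\top)\le\frac s{1.21u^2}\Big)\le u^{-7s-1},\qquad\mathbb E\,\lambda_{\min}(ZZ^\top)^{-2}\le\frac3{s^2}.\tag{7}$$

**Lemma 4.** *Let $L=\sum_{l\ge1}w_lg_lg_l^\top$, where the $w_l>0$ are summable and the $g_l=A^{1/2}z_l$ are independent $\mathcal N(0,A)$ vectors. Let $p_i$ be its sorted eigenvectors and $\tau_r=\sum_{i>r}p_i^\top Ap_i$. For every $s\ge1$,*
$$(\mathbb E\,\tau_{10s}^2)^{1/2}\le97\sum_{i>s}a_i.$$

*Proof.* Assume that $A$ is diagonal and $10s<m$, and write $\mathsf t=\sum_{i>s}a_i$. Choose $w>0$ so that the numbers $c_l=\min(w_l/w,1)$ sum to $8s$. Put $\tilde L=\sum c_lg_lg_l^\top$. Then $L-w\tilde L$ is positive semidefinite of rank at most $8s$.

Split $g_l=g_l'+g_l''$, where $g_l'$ keeps the first $s$ coordinates. Let $L'=\sum c_lg_l'g_l'^\top$, $L''=\sum c_lg_l''g_l''^\top$ and $\nu=\operatorname{tr}L''$. Interlacing gives
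$$\lambda_{10s+1}(L)/w\le\lambda_{2s+1}(\tilde L)\le\lambda_{s+1}(L'')\le\nu/s.$$
If $\Pi'$ projects onto the span of $\{p_i:i>10s\}$, it follows that $\Pi'\tilde L\Pi'\preceq(\nu/s)I$.

We have $L'\preceq2\tilde L+2L''$, and $\Pi'L'\Pi'$ has rank at most $s$. Taking the trace over its range gives $\operatorname{tr}(\Pi'L')\le4\nu$.

Let $z_l'\in\mathbb R^s$ consist of the first $s$ coordinates of $z_l$, and let $\mu=\lambda_{\min}(\sum c_lz_l'z_l'^\top)$. Then $L'\succeq\mu\operatorname{diag}(a_1,\dots,a_s,0,\dots,0)$. Therefore
$$\tau_{10s}\le\mathsf t+4\nu/\mu.$$
The variables $\nu$ and $\mu$ are independent. Minkowski's inequality gives $(\mathbb E\nu^2)^{1/2}\le8\sqrt3\,s\,\mathsf t$.

To bound $\mu$, lay intervals of lengths $c_l$ end to end on $[0,8s)$. Select those that meet a uniformly shifted copy of $\mathbb Z$. This produces a random set $J$ with $|J|=8s$ and $\mathbb P(l\in J)=c_l$. Thus $\sum c_lz_l'z_l'^\top=\mathbb E_J\sum_{l\in J}z_l'z_l'^\top$. The function $\lambda_{\min}^{-2}$ is convex on positive definite matrices, so (7) gives $\mathbb E\mu^{-2}\le3/s^2$. Altogether, $(\mathbb E\tau_{10s}^2)^{1/2}\le(1+4\cdot24)\mathsf t$. ∎

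## C Proofs for SOAP

In this appendix and the next, all preconditioner variables belong to the stationary process, and we drop the superscript $\infty$.

### Proof of Lemma 3

We have $L_k=A^{1/2}\Omega A^{1/2}$ with $\Omega=(1-\beta)\sum_t\beta^tZ_{k-t}BZ_{k-t}^\top$, which is orthogonally invariant. Diagonalizing $B$ puts $L_k$ in the form of Lemma 4, with weights $(1-\beta)\beta^tb_j$. The same statements hold for $R_k$ with $A$ and $B$ exchanged.

By Minkowski's inequality and (3), the variable $\sum_i(p_{k,i}^\top Ap_{k,i})^{1/2}$ has $L^2$ norm at most $3\operatorname{tr}A^{1/2}$. The analogous bound holds for $B$. Cauchy–Schwarz gives the first claim.

Subadditivity of the square root then gives
$$\mathbb E\sum_{ij}\sqrt{V_{k,ij}}\le\sum_{t\ge0}\sqrt{(1-\beta)\beta^t}\cdot\sqrt{\frac2\pi}\cdot9\sigma_*\le\frac{15\,\sigma_*}{\sqrt{1-\beta}}.$$

For the uniform bound, note that $c_{ij}=\mathbb E\,d_{k,ij}$ does not depend on $k$. Hence $\mathbb EV_{k,ij}=c_{ij}$, and it suffices to bound $\sum_{ij}\sqrt{c_{ij}}$.

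Partition both index sets into the blocks $[1,10]$ and $(10s,20s]$, where $s\in\mathcal D=\{1,2,4,\dots\}$. On each product of two blocks, apply Cauchy–Schwarz first to the sum and then to the expectation. Lemma 4 yields $\sum_{ij}\sqrt{c_{ij}}\le\Theta(A)\Theta(B)$, where
$$\Theta(A)=\sqrt{10\operatorname{tr}A}+\sqrt{970}\sum_{s\in\mathcal D}\Big(s\sum_{i>s}a_i\Big)^{1/2}.$$
Set $a_i=0$ for $i>m$. Since $\sum_{i>s}a_i\le\sum_{s'\in\mathcal D,\,s'\ge s}s'a_{s'}$, the sum over $\mathcal D$ is at most
$$\sum_{s'\in\mathcal D}\sqrt{s'a_{s'}}\sum_{s\in\mathcal D,\,s\le s'}\sqrt s\le3.5\sum_{s'\in\mathcal D}s'\sqrt{a_{s'}}\le7\operatorname{tr}A^{1/2}.$$
Thus $\Theta(A)\le222\operatorname{tr}A^{1/2}$, and $222^2<5\cdot10^4$. ∎

### Proof of Theorem 2

Put $S=C_\beta\sigma_*+mn\sqrt\varepsilon$ and $D_{k,ij}=\sqrt{V_{k,ij}+\varepsilon}$. By Lemmas 1 and 2, it suffices to prove
$$\operatorname{tr}\overline{\mathcal W}^{-1}\le S,\qquad\operatorname{tr}(\overline{\mathcal W}\Sigma)\le\chi S.$$
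Lemma 3 gives $\mathbb E\operatorname{tr}\mathcal W_k^{-1}=\mathbb E\sum_{ij}D_{k,ij}\le S$. The first bound follows because the trace of the inverse is convex.

For the second bound,
$$\operatorname{tr}(\overline{\mathcal W}\Sigma)=\frac1T\sum_{k=1}^T\sum_{ij}\mathbb E\frac{d_{k,ij}}{D_{k,ij}}.$$
Fix $(i,j)$ and omit it from the notation. On $1\le k\le T$, the variance $d_k=d$ is constant and is determined by the noise up to time $0$. The rotated noise is $g_k=\sqrt d\,z_k$, where the $z_k$ are independent standard Gaussians that are independent of that past. Put $u=(1-\beta)d$.

*A bound for the observed squares.* We have $(1-\beta)g_k^2\le D_k^2-\beta D_{k-1}^2$ and $D_{k-1}^2/D_k\ge2D_{k-1}-D_k$. Hence
$$(1-\beta)\,g_k^2/D_k\le(1+\beta)D_k-2\beta D_{k-1}.$$
Since $\mathbb ED_0=\mathbb ED_T$, summing over one period gives
$$\sum_{k=1}^T\mathbb E\frac{g_k^2}{D_k}\le\sum_{k=1}^T\mathbb ED_k.\tag{8}$$

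*Steps $2\le k\le T$.* Let $\mathbb E'$ condition on the noise up to time $k-2$. Then $D_k^2=v+uY$, where $v$ is known and $Y=\beta z_{k-1}^2+z_k^2$. Since $\beta\ge1/2$, the variable $Y$ dominates a standard exponential variable. So
$$\mathbb E'\frac1{D_k}\le\frac{\mathbb E\max(1,Y^{-1/2})}{\sqrt{v+u}}\le\frac{1+\sqrt\pi}{\sqrt{v+u}}.$$
Jensen's inequality under the law tilted by $z_k^2$ gives $\mathbb E'[z_k^2/D_k]\ge(v+4u)^{-1/2}$. Therefore
$$\mathbb E[d/D_k]\le6\,\mathbb E[g_k^2/D_k].\tag{9}$$

*Step $k=1$.* Let $\mathbb E'$ condition on the noise up to time $0$. Now $D_1^2=v+uz_1^2$ with $v\ge\varepsilon$ and $u\le a_1b_1$. With $\omega=v/(v+u)$, we have $D_1^2\ge(v+u)\min\{1,\max(\omega,z_1^2)\}$. The density of $|z_1|$ is below one, so
$$\mathbb E'\frac1{D_1}\le\frac{2+\log\omega^{-1/2}}{\sqrt{v+u}}\le\frac\Lambda{\sqrt{v+u}}.$$
As before, $(v+u)^{-1/2}\le2\,\mathbb E'[z_1^2/D_1]$. Also $d/\sqrt{v+u}\le\sqrt{d/(1-\beta)}$. Hence
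$$\mathbb E\frac d{D_1}\le\Lambda\min\Big\{2\,\mathbb E\frac{g_1^2}{D_1},\ \frac{\mathbb E\sqrt d}{\sqrt{1-\beta}}\Big\}.\tag{10}$$

Sum (9) and (10) over $k,i,j$, and apply (8) and Lemma 3. Since $S\ge9\sigma_*$,
$$\operatorname{tr}(\overline{\mathcal W}\Sigma)\le6S+\Lambda\min\Big\{2S,\frac{9\sigma_*}{T\sqrt{1-\beta}}\Big\}\le\chi S.$$
The last statement of the theorem follows from $\chi\le7$, $S\le(C_\beta+1)\sigma_*$ and $C_\beta\ge21$. ∎

## D Proofs for Shampoo and Adam

### Proof of Theorem 3

The letters $c,C$ and the symbol $\asymp$ refer to positive universal constants. Throughout, $n$ is large in terms of $\kappa$.

**Step 1: the instance.** Put $x=\sqrt{(1-\beta)n}\in[n^\kappa,\sqrt n]$ and $q=2+8/\kappa$. Define
$$m_1=1,\quad m_2=\lceil n/x\rceil,\quad m_3=n-1-m_2,\quad n_0=\lceil xn^{-\kappa/2}\rceil,\quad\delta=n^{-q},$$
$$A=\operatorname{diag}(1,\ m_2^{-2}I_{m_2},\ m_3^{-2}I_{m_3}),\qquad B=\operatorname{diag}(I_{n_0},\ \delta I_{n-n_0}).$$
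Then $\sigma_*\le6n_0$, $m_3/m_2\ge x/4$ and $n^{\kappa/2}\le n_0\le\sqrt n\le m_2\le m_3$. Call the three row blocks $\mathcal I_1,\mathcal I_2,\mathcal I_3$.

Rescaling the preconditioner does not change $\Gamma$. We may therefore write the left factor of Shampoo at time $0$ as $W=\phi(L)$, where $\phi(t)=((t+\varepsilon)/(1+\varepsilon))^{-\alpha}$. Let $W'$ be the right factor, normalized in the same way.

The function $\phi$ is convex, and it is operator decreasing by the Löwner–Heinz theorem. It satisfies $\phi(bt)\le\phi(t)/b$ for $0<b\le1$. In particular, $1/(1+t)\le\phi(t)\le1+1/t$. Define
$$\omega=\frac1{n_0}\sum_{l\le n_0}W'_{ll},\qquad\gamma_j=\frac1{m_j^2}\,\mathbb E\Big[\omega\sum_{i\in\mathcal I_j}W_{ii}\Big].$$
The diagonal entries of $\overline{\mathcal W}$ are $\mathbb E[W_{ii}W'_{ll}]$. Restrict both traces to $\mathcal I_j\times[1,n_0]$. This gives $\operatorname{tr}(\overline{\mathcal W}\Sigma)\ge n_0\gamma_j$ and, by Cauchy–Schwarz, $\operatorname{tr}\overline{\mathcal W}^{-1}\ge n_0/\gamma_j$. Thus
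$$\Gamma^2\ge n_0^2\,\frac{\max_j\gamma_j}{\min_j\gamma_j}.\tag{11}$$

**Step 2: a likely event.** Let $J=\lfloor m_2/(2n_0)\rfloor$. Then $(1-\beta)J\ge n^{\kappa/2}/4-1$, so $\beta^J\le\delta$. Write $L=L^{(1)}+L^{(2)}$, where $L^{(1)}$ collects the first $n_0$ columns of the $J$ most recent noise matrices. Its rank is at most $m_2/2$.

Let $Y$ consist of the first $n_0$ columns of $\Xi_0$, and let $z^\top$ be its first row. Write $y=Yz/\|z\|^2=e_1+\xi$, so that $\xi_1=0$. Let $\mathcal G$ be the event on which the following hold:

1. $L\succeq c\,n\delta A$.
2. $L^{(2)}\preceq18\,n\delta A$.
3. $\|z\|^2\ge n_0/2$, and $\|\xi_{\mathcal I_j}\|^2\le4/(n_0m_j)$ for $j=2,3$.

We claim that $\mathbb P(\mathcal G^c)\le Cn\,e^{-cn_0}$.

For condition 1, use $B\succeq\delta I$ and divide the last $8n$ matrices $Z_t$ into $n$ consecutive groups of eight. By (7) with $u=2$, each group satisfies $\sum Z_tZ_t^\top\succeq(n/5)I$, except with probability $2^{-7n}$. The smallest weights of the groups add up to $\sum_{b=0}^{n-1}(1-\beta)\beta^{8b+7}\ge c$, because $1/n\le1-\beta\le1/2$.

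For condition 2, we have $L^{(2)}\preceq2\delta\big(\sum_t\pi_t\|Z_t\|^2\big)A$ for some deterministic probability weights $\pi_t$. The Gaussian bound $\mathbb P(\|Z_t\|>2\sqrt n+u)\le e^{-u^2/2}$ gives $\mathbb E\exp(\|Z_t\|^2/8)\le2e^n$. By Jensen's and Markov's inequalities, the weighted sum exceeds $9n$ with probability at most $2e^{-n/8}$.

For condition 3, the variables $\|z\|^2$ and $m_j^2\|z\|^2\|\xi_{\mathcal I_j}\|^2$ are chi-squared with $n_0$ and $m_j$ degrees of freedom. Standard tail bounds finish the proof of the claim.

**Step 3: bounds on $\mathcal G$.** Put $\phi_j=\phi(n\delta/m_j^2)\ge1$ for $j=2,3$. Condition 1 gives
$$W\preceq C\phi(n\delta A).\tag{12}$$
For $j=2,3$, the coordinate space of $\mathcal I_j$ meets $\ker L^{(1)}$ in dimension at least $m_j/2$. For a unit vector $v$ in this intersection, convexity and condition 2 give $v^\top Wv\ge\phi(v^\top Lv)\ge\phi_j/18$. Together with (12),
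$$\sum_{i\in\mathcal I_j}W_{ii}\asymp m_j\phi_j\qquad(j=2,3).\tag{13}$$
Next, $L\succeq(1-\beta)YY^\top\succeq(1-\beta)\|z\|^2yy^\top$ and $1\le\|y\|^2\le2$. Operator monotonicity gives $y^\top Wy\le2\phi(1/n)$. Since $e_1=y-\xi$, inequality (12) and condition 3 yield
$$W_{11}\le2y^\top Wy+2\xi^\top W\xi\le4\phi(1/n)+\frac C{n_0}\Big(\frac{\phi_2}{m_2}+\frac{\phi_3}{m_3}\Big).\tag{14}$$

**Step 4: expectations.** Keeping only the last eight noise matrices and using the tail bound in (7), we get
$$\mathbb E\lambda_{\min}(L)^{-4}+\mathbb E\lambda_{\min}(R)^{-4}\le n^{Cq}.$$
By Hölder's inequality, $\mathbb E[\omega(1+\|W\|)\mathbf 1_{\mathcal G^c}]\le n^{-10}$. This is uniform over the exponents and dampings.

On the other hand, $\mathbb E\omega\ge1/(1+\mathbb E\operatorname{tr}R)\ge1/(3n)$. So $\bar\omega=\mathbb E[\omega\mathbf 1_{\mathcal G}]\ge1/(4n)$, and the contribution of $\mathcal G^c$ is absorbed in the constants. From (13) and (14),
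$$\gamma_j\asymp\bar\omega\,\frac{\phi_j}{m_j}\quad(j=2,3),\qquad\gamma_1\le C\bar\omega\,\phi(1/n)+\frac{C(\gamma_2+\gamma_3)}{n_0}.\tag{15}$$

**Step 5: no tuning balances the three blocks.** Suppose first that $\phi_3\le n^{\kappa/2}\phi_2$. Then (15) gives $\gamma_2/\gamma_3\ge c\,xn^{-\kappa/2}$.

Suppose instead that $\phi_3>n^{\kappa/2}\phi_2$. The function $t\mapsto\log_n\phi(n^t)$ is concave. It falls by more than $\kappa/2$ on an interval of length at most $2$ that lies to the left of $1-q$. Its slope beyond that interval is therefore at most $-\kappa/4$. Hence
$$\phi(1/n)\le\phi_2\,n^{-(q-2)\kappa/4}=\frac{\phi_2}{n^2}\le\frac{\phi_2}{n_0m_2}.$$
Now (15) gives $\gamma_1\le C(\gamma_2+\gamma_3)/n_0$.

In both cases, $\max_j\gamma_j/\min_j\gamma_j\ge c\,xn^{-\kappa/2}$. By (11) and $\sigma_*\le6n_0$, we obtain $\Gamma^2\ge xn^{-\kappa}\sigma_*^2$ for large $n$. Lemma 2(b) gives the bound for Shampoo.

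**Step 6: Adam.** By the Schur–Horn theorem, $A$ and $B$ are orthogonally similar to matrices with constant diagonals. Replace them by these matrices. This changes neither $\sigma_*$ nor Shampoo's $\Gamma$, because Shampoo is orthogonally equivariant.

All entries of the noise now have the same variance. Adam's $\overline{\mathcal W}$ is therefore a multiple of the identity, and
$$\Gamma^2=n^2\operatorname{tr}A\operatorname{tr}B\ge n^2n_0\ge n^{3/2}n_0^2\ge n^{3/2}\sigma_*^2/36.$$
Lemma 2(b) gives the bound for Adam. ∎
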